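# Misaligned Masks: Relative-Error Low-Rank Approximation with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a rank-$k$ matrix to data with missing entries is NP-hard in general. For common patterns of missing entries, Musco, Musco and Woodruff obtained additive error with a larger rank, and asked for relative error. We obtain error $(1+\varepsilon)\mathrm{OPT}$, up to an exponentially small tolerance, with no increase in rank. The only condition is that no $t\times t$ submatrix is entirely missing. The algorithm is deterministic and runs in time $f(k,t,\varepsilon)$ times a fixed polynomial in the input size. It covers diagonal, block-diagonal, banded and sparse patterns, and gives an approximation scheme for least-squares factor analysis. The condition is sharp: for classes of patterns closed under revealing entries and deleting rows and columns, it characterizes the existence of such a scheme, unless P = NP. The main tool adapts the misalignment principle that Shi and Al Kontar introduced for personalized PCA.

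## 1 Introduction

Given a data matrix $A\in\mathbb Q^{m\times n}$ and a mask $W\in\{0,1\}^{m\times n}$, masked low-rank approximation is the problem

$$
\mathrm{OPT}=\inf_{\operatorname{rank}X\le k}\operatorname{cost}(X),\qquad \operatorname{cost}(X)=\|W\circ(A-X)\|_F^2. \tag{1}
$$

Entries with $W_{ij}=0$ are *missing*. Problem (1) is PCA with missing data. When the diagonal is missing and $X$ must be positive semidefinite (PSD), it is minimum-residual factor analysis (Harman and Jones, 1966).

The SVD solves (1) when nothing is missing. Already for a missing diagonal, the worst-case guarantees known to us are much weaker. Musco, Musco and Woodruff (2021) return a matrix of rank $O(k/\varepsilon)$ with cost at most $\mathrm{OPT}+\varepsilon\|W\circ A\|_F^2$. The second term dominates precisely when a low-rank model fits well. They leave relative error as an open problem, even when the rank may increase.

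We approach this problem through an idea from federated learning. In personalized PCA (Shi and Al Kontar, 2024), each client's data lie near the sum of a global and a local subspace. If the local subspaces are *misaligned*, then accuracy of the sums implies accuracy of the two parts separately. In (1), a column can be viewed as a client whose local subspace is spanned by its missing coordinates. Shi and Al Kontar assume misalignment. We show that, for a mask without large missing rectangles, it can always be created by downweighting a bounded number of rows and columns.

### 1.1 Main contributions

- **Identifiability.** Two low-rank matrices that are close on the observed entries are much closer on the missing ones, outside a bounded number of row and column classes (Theorem 3).
- **Algorithm.** We compute a matrix of rank at most $k$ and cost at most $(1+\varepsilon)\mathrm{OPT}+\tau$, in time polynomial in the input size and $\log(1/\tau)$ (Theorem 7). We assume nothing about incoherence, noise, or the norm of a solution. With at most $t$ missing entries per column, the leading factor in the running time is $2^{\mathrm{poly}(k,t,1/\varepsilon)}$.
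- **Dichotomy.** Excluding a missing $t\times t$ submatrix is the exact boundary of approximability for subgraph-closed classes of masks (Corollary 9).
- **Large rank.** For diagonal, block-diagonal, banded and sparse masks, we also obtain relative error in time polynomial in all parameters, using rank $\mathrm{poly}(k,t,\log n,1/\varepsilon)$ (Theorem 10).

### 1.2 Organization

Section 2 reviews earlier work. Section 3 defines misalignment for masks, and Section 4 derives identifiability from it. Section 5 builds the algorithm, and Section 6 gives its guarantee and its limits. Longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related work

**Worst-case approximation.** Razenshteyn, Song and Woodruff (2016) obtain relative error when the weight matrix has low rank, in time exponential in that rank. The mask that hides the diagonal has full rank, so their bound is exponential in $n$ there. We borrow their idea of reducing to a polynomial system in few variables. Musco et al. (2021) and Bhaskara et al. (2021) obtain additive error with increased rank. Woodruff and Yasuda (2024) obtain relative error for low-rank weights, with an output that need not have low rank.

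**Exact completion and hardness.** Peeters (1996), Gillis and Glineur (2011) and Hardt et al. (2014) prove hardness for general masks. Tunçel, Vavasis and Zhou (2023) show that exact decomposition into a diagonal and a low-rank PSD matrix is polynomial for fixed rank and NP-hard in general. Fixed-parameter algorithms are known for exact completion over finite fields when few rows and columns cover the missing entries (Ganian et al., 2018). They are also known for distance matrices with sparse unspecified entries (Bentert et al., 2026). These algorithms do not approximate a positive optimum of (1).

**Recovery under assumptions.** An incoherent low-rank matrix cannot concentrate on a sparse set (Chandrasekaran et al., 2011). Iterative imputation (Srebro and Jaakkola, 2003) has guarantees under such incoherence (Zhang, Cai and Wu, 2022). To avoid this assumption we use a block version of the coherence-reducing reweighting of Cohen et al. (2015).

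| Source | Output rank | Cost | Time for fixed $k,\varepsilon$ |
|---|---|---|---|
| Razenshteyn et al. (2016) | $k$ | relative error | exponential |
| Musco et al. (2021) | $O(k/\varepsilon)$ | additive error | polynomial |
| Tunçel et al. (2023) | $k$ | exact PSD instances | polynomial |
| **Theorem 7** | $k$ | relative error | polynomial of fixed degree |

*Table 1: Guarantees when the diagonal is missing.*

### 2.2 Notations

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\circ$ for the entrywise product. Missing entries of $A$ are set to zero. The *leverage* of a set of rows of a matrix is the squared norm of those rows in an orthonormal basis of its column space. A *rectangle* is a product of a set of rows and a set of columns.

A matrix is *feasible* if its rank is at most $k$. In the *PSD version* of (1), $A$ and $W$ are symmetric and feasible matrices must also be PSD. Throughout, $k,t\ge1$, $0<\varepsilon\le1/2$ and $0<\tau<1$. Running times count bit operations, and $b$ denotes the input length plus $\log(1/\tau)$.

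## 3 What Is a Misaligned Mask?

### 3.1 Motivation

Let $\Pi_j$ project onto the missing coordinates of column $j$. The condition of Shi and Al Kontar reads $\lambda_{\max}(\frac1n\sum_j\Pi_j)\le1-\theta$. They use it to bound the overlap $\langle P,\frac1n\sum_j\Pi_j\rangle$ between a global projection $P$ and the local ones.

With arbitrary data, columns differ in importance, so we must control the weighted overlap

$$
\Big\langle P,\sum_jq_j\Pi_j\Big\rangle=\sum_{(i,j)\text{ missing}}P_{ii}\,q_j .
$$

This is large if the weights concentrate on one missing entry. We therefore require it to be small only for spread-out weights.

### 3.2 Definition

Group identical rows of $W$ into *row classes*, and identical columns into *column classes*. The *missing graph* $\Gamma$ has these classes as vertices. It has an edge $IJ$ when the block $I\times J$ is missing.

**Definition 1.** The mask is *$(\alpha,\delta)$-misaligned* if $\sum_{IJ\in\Gamma}p_Iq_J\le\delta$ whenever $0\le p_I,q_J\le\alpha$, $\sum_Ip_I\le1$ and $\sum_Jq_J\le1$.

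A graph is *$t$-degenerate* if each nonempty subgraph has a vertex of degree at most $t$. For diagonal and block-diagonal masks, $\Gamma$ is a matching, whatever the block sizes. A mask with at most $t$ missing entries per column has a $t$-degenerate graph. A mask with no missing $t\times t$ submatrix has a $K_{t,t}$-free graph.

**Lemma 2.** *If $\Gamma$ is $t$-degenerate, the mask is $(\delta/(2t),\delta)$-misaligned. If $\Gamma$ is $K_{t,t}$-free, it is $(\delta^t/t^2,\delta)$-misaligned.*

*Proof.* In the first case, orient the edges with out-degree at most $t$. Summing by tails gives $\sum_{IJ\in\Gamma}p_Iq_J\le2t\alpha$.

In the second case we use the counting argument of Kővári, Sós and Turán (1954). By Jensen's inequality,

$$
\Big(\sum_{IJ\in\Gamma}p_Iq_J\Big)^t\le\sum_{J_1,\dots,J_t}q_{J_1}\cdots q_{J_t}\sum_{I\text{ adjacent to all }J_l}p_I .
$$

Tuples with a repetition contribute at most $\binom t2\alpha$. Every other tuple has at most $t-1$ common neighbors, so these contribute at most $(t-1)\alpha$. The total is at most $t^2\alpha$. ∎

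From now on, unless stated otherwise, one of these two conditions holds. For $0<\beta\le1$, define

$$
h(\rho,\beta)=\begin{cases}\lceil 8t\rho^2/\beta\rceil&\text{if $\Gamma$ is $t$-degenerate},\\ \lceil 2t^2(2\rho^2/\beta)^t\rceil&\text{otherwise}.\end{cases} \tag{2}
$$

## 4 Are the Missing Entries Identifiable?

Some missing entries are not identifiable, since changing one of them raises the rank by at most one. We show that such freedom is confined to a few classes.

For a vertex set $H$, let $W_H$ be the mask whose zeros are the missing blocks that touch $H$. Then $W_H\ge W$, and $W_H-W$ marks the other missing blocks.

**Theorem 3 (Decoupling).** *For every matrix $D$ of rank at most $\rho$ and every $\beta\in(0,1]$, there is a set $H$ of at most $h(\rho,\beta)$ vertices such that*

$$
\|(W_H-W)\circ D\|^2\le\beta\,\|W\circ D\|^2 .
$$

The right side involves only observed entries. The theorem is therefore useful even when $D$ has enormous missing entries, as nearly optimal solutions of (1) can. The proof is in Appendix A.

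The masks $W_H$ have a simple structure. The support of $W_H$ is a disjoint union of at most $|H|+1$ rectangles:

- the rows outside $H$ times the columns outside $H$;
- each row class in $H$ times its observed columns;
- each column class in $H$ times its observed rows outside $H$.

Hence $W_H$ has at most $2^{|H|+1}$ distinct rows and at most as many distinct columns, and

$$
\operatorname{rank}(W_H\circ D)\le(|H|+1)\operatorname{rank}D. \tag{3}
$$

## 5 Recovering a Low-Rank Fit

Fix the parameters

$$
\eta=\varepsilon/200,\qquad h_0=h(k,1),\qquad \rho=k+2k(2h_0+1),\qquad h=2h(\rho,\eta^2).
$$

Suppose we have a current estimate $Y$ of rank at most $\rho-k$, symmetric in the PSD version. Write $R=W\circ(A-Y)$ and $r=\|R\|$. For a vertex set $G$, define the *surrogate cost*

$$
f_G(X)=\|R-W_G\circ(X-Y)\|^2=\operatorname{cost}(X)+\|(W_G-W)\circ(X-Y)\|^2. \tag{4}
$$

The surrogate leaves the missing blocks that touch $G$ free, and imputes the others from $Y$. It always dominates the true cost. By Theorem 3, for a suitable $G$ it is nearly tight at a good solution. It remains to find $G$ and to minimize $f_G$.

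### 5.1 Finding the exceptional classes

Two rows have the same *$G$-type* if they are identical in $W_G$. Call a row class $I$ *$G$-prominent* if either of the following holds:

- its leverage in the submatrix of $Y$ formed by the rows of its type exceeds $\eta^2/h$;
- $\|R_{I,\cdot}\|^2>\eta^2r^2/h$.

Prominent column classes are defined in the same way.

Let $\mathcal F$ be the family of sets of size at most $h$ obtained from $\emptyset$ by repeatedly adding a vertex that is prominent for the current set. In the PSD version, a row class and the corresponding column class are added together. Each step has at most $2(2^{h+1}\rho+1)h/\eta^2$ choices, so $|\mathcal F|\le2^{\mathrm{poly}(h,\rho,1/\eta)}$.

**Lemma 4.** *For every feasible $X^\circ$, with $c=\operatorname{cost}(X^\circ)^{1/2}$, there are $G\in\mathcal F$ and a feasible $X'$ such that $f_G(X')^{1/2}\le c+12\eta(c+r)$.*

The search need not find the whole set $H$ of Theorem 3. Any class that it misses can be predicted from the remaining classes at small cost. The proof is in Appendix B.

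### 5.2 Minimizing the surrogate

**Lemma 5.** *For $|G|\le h$, one can compute a rational feasible $X_G$ such that, for every feasible $X'$,*

$$
(1-\eta)f_G(X_G)\le(1+\eta)f_G(X')+2\eta r^2+\eta\tau .
$$

*The time is $2^{\mathrm{poly}(h,\rho,1/\eta)}$ times a fixed polynomial in $b$ and the length of $Y$.*

The entries of $X_G$ can be much longer than those of $Y$. The next lemma stops this growth from compounding across rounds.

**Lemma 6.** *Given a rational feasible $X$ with $\operatorname{cost}(X)\le\|A\|^2$, one can compute in polynomial time a matrix $Y$ of rank at most $\rho-k$ and length $b^{O(1)}$ with $\operatorname{cost}(Y)\le\operatorname{cost}(X)+\tau$. In the PSD version, $Y$ is symmetric.*

Both lemmas are proved in Appendix C.

### 5.3 The algorithm

> **Algorithm 1**
>
> Set $X_0=0$. For $l=0,1,\dots,\lceil\log_2(2+2\|A\|^2/\tau)\rceil$:
>
> 1. Obtain $Y$ from $X_l$ by Lemma 6.
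> 2. Build the family $\mathcal F$ for $Y$.
> 3. Compute $X_G$ for every $G\in\mathcal F$ by Lemma 5.
> 4. Let $X_{l+1}$ have the least cost among $X_l$ and all the $X_G$.
>
> Return the last iterate.

## 6 Does Algorithm 1 Approach the Optimum?

### 6.1 Global convergence

**Theorem 7.** *For problem (1) and for its PSD version, Algorithm 1 returns a rational feasible $X$ with*

$$
\operatorname{cost}(X)\le(1+\varepsilon)\mathrm{OPT}+\tau .
$$

*It runs in time $2^{\mathrm{poly}(k,t,1/\varepsilon)}b^{O(1)}$ if $\Gamma$ is $t$-degenerate, and in time $2^{(k/\varepsilon)^{O(t^2)}}b^{O(1)}$ if $\Gamma$ is $K_{t,t}$-free. The exponent of $b$ is an absolute constant.*

*Proof.* Fix a round and a feasible $X^\circ$ of cost $c^2$. Since $\eta\le1/400$, Lemma 4 gives $G\in\mathcal F$ and $X'$ with $f_G(X')\le c^2+37\eta(c^2+r^2)$. By (4) and Lemma 5,

$$
\operatorname{cost}(X_{l+1})\le f_G(X_G)\le c^2+50\eta(c^2+r^2+\tau).
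$$

Let $c^2$ decrease to OPT, and put $\gamma=50\eta=\varepsilon/4\le1/8$. Lemma 6 gives $r^2\le\operatorname{cost}(X_l)+\tau$, so

$$
\operatorname{cost}(X_{l+1})\le(1+\gamma)\mathrm{OPT}+\gamma\operatorname{cost}(X_l)+2\gamma\tau .
$$

Iterating,

$$
\operatorname{cost}(X_l)\le\frac{1+\gamma}{1-\gamma}\mathrm{OPT}+\frac27\tau+\gamma^l\|A\|^2 .
$$

This gives the stated cost at the last iterate.

There are $O(b)$ rounds, each taking time $2^{\mathrm{poly}(h,\rho,1/\eta)}b^{O(1)}$. By (2), $h$ and $\rho$ are polynomial in $k,t,1/\varepsilon$ in the first case, and at most $(k/\varepsilon)^{O(t^2)}$ in the second. ∎

The tolerance $\tau$ cannot be dropped. For $k=1$ and the partial matrix $\left(\begin{smallmatrix}*&1\\1&0\end{smallmatrix}\right)$, OPT is zero and is not attained.

The theorem also permits many missing entries. Suppose each entry of an $n\times n$ matrix is missing independently with probability $n^{-a}$, where $a>0$. A union bound shows that $\Gamma$ is $K_{t,t}$-free with high probability for any fixed $t>2/a$. The guarantee then holds for every $A$, even one chosen after the mask.

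### 6.2 Is the condition on the mask necessary?

Exact completion is NP-hard for general masks (Peeters, 1996). We need a variant that tolerates small errors and unbounded entries. Appendix D gives a direct reduction.

**Proposition 8.** *There is a constant $c_0>0$ such that, for $k=4$ and unrestricted masks, distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge c_0$ is NP-hard.*

**Corollary 9 (Dichotomy).** *Let $\mathcal G$ be a class of bipartite graphs closed under subgraphs. Consider (1) for masks whose missing entries form a graph in $\mathcal G$. If P ≠ NP, the following are equivalent:*

1. *$\mathcal G$ omits some $K_{t,t}$.*
2. *Cost $(1+\varepsilon)\mathrm{OPT}+\tau$ is achievable in time $f(k,\varepsilon)b^{O(1)}$ for some function $f$.*
3. *For $k=4$ and some constant $C$, cost $C\cdot\mathrm{OPT}+\tau$ is achievable in time $b^{O(1)}$.*

*Proof.* Theorem 7 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, every mask is allowed. Then 3 with $\tau<c_0$ contradicts Proposition 8. ∎

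### 6.3 Large rank

Musco et al. (2021) allow extra rank in exchange for time polynomial in $k$. Relative error is achievable in that setting too.

**Theorem 10.** *Suppose every column class has degree at most $t$ in $\Gamma$. A randomized algorithm, running in time polynomial in the input length, $k$, $t$ and $1/\varepsilon$, returns a matrix of rank $\mathrm{poly}(k,t,\log n,1/\varepsilon)$. With probability at least $2/3$, its cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

The algorithm finds a coarse fit by sampling columns, then corrects it by one SVD of the residual. Theorem 3 controls the correction. The proof is in Appendix E.

## 7 Conclusion

Misalignment gives relative-error approximation at the target rank for every mask without a large missing rectangle. This answers the question of Musco et al. for diagonal, block-diagonal, banded and sparse masks.

Two limitations remain. Staircase masks, which they also study, contain large missing rectangles and are not covered. Also, the dependence on $k$ and $1/\varepsilon$ in Theorem 7 is too large for practical use.

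## Appendix A. Proof of Theorem 3

Put $\delta=\beta/(2\rho^2)$. By Lemma 2 and (2), the mask is $(\alpha,\delta)$-misaligned for some $\alpha$ with $2/\alpha\le h(\rho,\beta)$. Write $D=UV^T$, where $U$ and $V$ have $\rho$ columns. Let $U_I$ and $V_J$ denote the rows in classes $I$ and $J$.

**Reweighting.** Fix $\lambda>0$. Over vectors $x$ with all $x_I\le0$, maximize

$$
\alpha\rho\sum_Ix_I-\log\det S,\qquad S=\lambda I_\rho+\sum_Ie^{x_I}U_I^TU_I .
$$

A maximizer exists because $\det S\ge\lambda^\rho$. At a maximizer, set

$$
w_I=e^{x_I},\qquad \ell_I=w_I\|U_IS^{-1/2}\|^2 .
$$

The partial derivative in $x_I$ is $\alpha\rho-\ell_I$. Hence $\ell_I\le\alpha\rho$, with equality whenever $w_I<1$. Since $\sum_I\ell_I\le\rho$, at most $1/\alpha$ classes have $w_I<1$.

Define $S'$, $w'_J$ and $\ell'_J$ from $V$ in the same way. Let $H$ consist of all classes of weight less than one. Then $|H|\le2/\alpha$.

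**Bounding the overlap.** Factor each block as

$$
D_{IJ}=(U_IS^{-1/2})(S^{1/2}S'^{1/2})(V_JS'^{-1/2})^T .
$$

This gives $w_Iw'_J\|D_{IJ}\|^2\le\ell_I\ell'_J\operatorname{Tr}(SS')$.

Let $\mu=\sum_{IJ\in\Gamma}w_Iw'_J\|D_{IJ}\|^2$. Misalignment, applied to $\ell/\rho$ and $\ell'/\rho$, yields

$$
\mu\le\rho^2\delta\operatorname{Tr}(SS')=\tfrac\beta2\operatorname{Tr}(SS').
$$

All weights are at most one, so

$$
\operatorname{Tr}(SS')\le\mu+\|W\circ D\|^2+e_\lambda,\qquad e_\lambda=\lambda(\|U\|^2+\|V\|^2)+\rho\lambda^2 .
$$

Since $\beta\le1$, we obtain $\mu\le\beta(\|W\circ D\|^2+e_\lambda)$. Blocks that avoid $H$ have weight one, so $\|(W_H-W)\circ D\|^2\le\mu$.

There are finitely many sets $H$, so one of them occurs along a sequence $\lambda\to0$. That set satisfies the theorem. ∎

## Appendix B. Proof of Lemma 4

Let $D=X^\circ-Y$. It has rank at most $\rho$, and $\|W\circ D\|\le c+r$. Apply Theorem 3 with $\beta=\eta^2$. In the PSD version, enlarge $H$ to be symmetric, which preserves the conclusion. Then $|H|\le h$ and

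$$
\|R-W_H\circ D\|\le c+\eta(c+r),\qquad \|W_H\circ D\|\le2(c+r). \tag{5}
$$

Start with $G=\emptyset$. While $H\setminus G$ contains a $G$-prominent vertex, add it to $G$, together with its counterpart in the PSD version. We end with $G\in\mathcal F$ such that no vertex of $T=H\setminus G$ is $G$-prominent.

Let $P$ and $P'$ be the coordinate projections onto the rows and the columns outside $T$. The residual condition in the definition of prominence gives

$$
\|R-PRP'\|\le\eta r. \tag{6}
$$

**Predicting the rows in $T$.** Fix a $G$-type of rows. Let $Q$ be an orthonormal basis for the column space of the corresponding submatrix of $Y$. Split its rows into $Q_1$, those in $T$, and $Q_0$, the others.

The leverage condition gives $\|Q_1\|\le\eta$. Therefore $Q_0$ has full column rank, and its pseudoinverse $Q_0^+$ satisfies

$$
\|Q_1Q_0^+\|_{op}\le\eta/\sqrt{1-\eta^2}\le2\eta .
$$

Within this type, $Q_1Q_0^+$ maps the rows of $Y$ outside $T$ to the rows of $Y$ in $T$. If the submatrix is zero, use the zero map.

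Assemble these maps into an $m\times m$ matrix $L$, and put $E=P+L$. Then $E$ is block diagonal with respect to types, and

$$
EY=Y,\qquad E=EP,\qquad \|L\|_{op}\le2\eta .
$$

The same construction for columns gives $F=P'+L'$ with $YF^T=Y$.

**The new solution.** Set $X'=EX^\circ F^T$. Its rank is at most $k$. In the PSD version $F=E$, so $X'$ is PSD. Also $X'-Y=EDF^T$.

The mask $W_G$ is constant on each product of a row type and a column type. It also agrees with $W_H$ on rows and columns outside $T$. Hence

$$
W_G\circ(X'-Y)=E(W_G\circ D)F^T=ED_0F^T,\qquad D_0=P(W_H\circ D)P' .
$$

By (5),

$$
\|ED_0F^T-D_0\|\le(4\eta+4\eta^2)\|D_0\|\le10\eta(c+r).
$$

Combining this with (5) and (6),

$$
f_G(X')^{1/2}\le\|R-PRP'\|+\|PRP'-D_0\|+\|D_0-ED_0F^T\|\le c+12\eta(c+r).\qquad∎
$$

## Appendix C. Proofs of Lemmas 5 and 6

We use the following standard result of real algebraic geometry (Basu, Pollack and Roy, 1996).

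**Fact.** *Let $\Psi$ be an integer polynomial in $\nu$ variables, of degree at most $d\ge2$, with coefficients of at most $B$ bits. In time $d^{\nu^{O(1)}}B^{O(1)}$, one can decide whether $\Psi$ is positive somewhere and, if so, compute a rational point where it is.*

### C.1 Low-rank masks and low-rank data

**Lemma 11.** *Let a mask $M$ and a rational matrix $N=M\circ N$ both have rank at most $s$. One can compute a rational feasible $X$ that minimizes $\|N-M\circ X\|^2$ to within $\zeta>0$. The time is $2^{\mathrm{poly}(s,k)}$ times a fixed polynomial in the input length and $\log(1/\zeta)$. The same holds in the PSD version when $M$ and $N$ are symmetric.*

*Proof.* For $\lambda>0$, consider

$$
\|N-M\circ(UV^T)\|^2+\lambda(\|U\|^2+\|V\|^2),
$$

where $U$ and $V$ have $k$ columns. A minimizer exists. As $\lambda\to0$, the first term at a minimizer tends to the desired infimum. The rows of a minimizer satisfy

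$$
\Big(\lambda I_k+\sum_jM_{ij}v_jv_j^T\Big)u_i=\sum_jN_{ij}v_j ,
$$

and the matrix on the left is invertible.

Take rational rank factorizations $M_{ij}=\sum_ap_{ia}p'_{ja}$ and $N_{ij}=\sum_aq_{ia}q'_{ja}$. Then

$$
u_i=\Big(\lambda I_k+\sum_ap_{ia}S_a\Big)^{-1}\sum_aq_{ia}z_a,\qquad
v_j=\Big(\lambda I_k+\sum_ap'_{ja}S'_a\Big)^{-1}\sum_aq'_{ja}z'_a \tag{7}
$$

for some $k\times k$ matrices $S_a,S'_a$ and vectors $z_a,z'_a\in\mathbb R^k$.

Treat these quantities and $\lambda$ as $O(sk^2)$ free variables. Whenever the inverses exist, (7) defines a feasible matrix $UV^T$. This family contains all the regularized minimizers, so the infimum over it is the desired infimum.

A 0/1 matrix of rank at most $s$ has at most $2^s$ distinct rows, because each row is determined by its entries in a column basis. The same holds for columns. Thus (7) involves at most $2^{s+1}$ determinants. Let $\Delta$ be their product.

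The objective equals $\Phi/\Delta^2$ for a polynomial $\Phi$ of degree $O(k2^s)$. Both polynomials have $2^{\mathrm{poly}(s,k)}$ monomials and can be expanded within the stated time. The objective is defined and less than $y$ exactly when

$$
\Delta^2(y\Delta^2-\Phi)>0 .
$$

Apply the Fact and bisect on $y\in[0,\|N\|^2+\zeta]$.

In the PSD version, impose $V=U$ from the start. By symmetry, the stationarity equation is unchanged, and only the first formula in (7) is needed. ∎

### C.2 Proof of Lemma 5

Split the support of $W_G$ into at most $h+1$ disjoint rectangles. Let $R_a$ be the restriction of $R$ to the $a$-th one, and put $q=\lceil64\rho/\eta^2\rceil$.

The $(q+1)$-st singular value of $R_a$ is at most $\|R_a\|/\sqrt q$. An approximate SVD therefore gives a rational $Z_a$, supported on the same rectangle, with

$$
\operatorname{rank}Z_a\le q,\qquad\|R_a-Z_a\|_{op}\le2\|R_a\|/\sqrt q .
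$$

Let $Z=\sum_aZ_a$. For feasible $X$, write $D=X-Y$ and define

$$
g(X)=r^2-2\langle Z,D\rangle+\|W_G\circ D\|^2 .
$$

Replacing $Z$ by $R$ in this formula gives $f_G(X)$. The restriction $D_a$ of $D$ to a rectangle has rank at most $\rho$, so its nuclear norm is at most $\sqrt\rho\,\|D_a\|$. Hence

$$
|f_G(X)-g(X)|\le4\sqrt{\rho/q}\sum_a\|R_a\|\|D_a\|\le\tfrac\eta2\,r\,\|W_G\circ D\|\le\eta\big(r^2+f_G(X)\big). \tag{8}
$$

The last step uses $\|W_G\circ D\|\le r+f_G(X)^{1/2}$.

Up to a constant, $g(X)=\|N-W_G\circ X\|^2$ with $N=W_G\circ Y+Z$. In the PSD version, first replace $Z$ by its symmetric part, which leaves $g$ unchanged. By (3), both $N$ and $W_G$ have rank at most $(h+1)(\rho+2q)$.

Let $X_G$ be the output of Lemma 11 with $\zeta=\eta\tau$. Applying (8) at $X_G$ and at $X'$ proves the lemma. ∎

### C.3 Proof of Lemma 6

We have $\|W\circ X\|\le2\|A\|$. Call a block *large* if it contains an entry of $X$ of absolute value greater than $2\|A\|$. Every large block is missing.

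By Theorem 3 with $D=X$ and $\beta=1$, some $h_0$ vertices cover all large blocks. The endpoints of a maximal matching among the large blocks therefore form a cover $G_0$ of size at most $2h_0$.

The matrix $Y'=W_{G_0}\circ X$ has the same cost as $X$, and its entries are bounded by $2\|A\|$. By (3), its rank is at most $k(2h_0+1)$.

Rational Gram–Schmidt orthogonalization gives $Y'=UV^T$, where the columns of $U$ are orthogonal and scaled to have norms in $[1/2,1]$. Then $\|V\|\le2\|Y'\|$. Round both factors to $O(b)$ bits per entry. This preserves the rank bound and changes the cost by at most $\tau$.

In the PSD version, take the symmetric part of the result. This at most doubles the rank and, by convexity, does not increase the cost. ∎

## Appendix D. Proof of Proposition 8

We reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978).

**Construction.** The top-left block of $A$ is an observed $4\times4$ identity. We describe each further row or column by its first four entries, where a letter denotes a missing entry. In a rank-4 completion, the entry where row $u$ meets column $v$ equals $\langle u,v\rangle$. Such entries are missing unless prescribed below.

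For each variable, add rows $a=(x,1,0,0)$ and $g=(1,1,1,w)$. Add columns $c=(1,z,0,1)$ and $d_l=y_le_l+e_4$ for $l=1,2,3$, where $e_l$ are the standard basis vectors. Prescribe

$$
\langle a,c\rangle=0,\qquad\langle g,c\rangle=1,\qquad\langle g,d_l\rangle=0,\qquad\langle a,d_1\rangle=-1 .
$$

These equations say that $w=x$, $z=y_1=y_2=y_3=-x$ and $x^2=1$. We read $y_1=1$ as true.

Add one column $o=(1,1,1,0)$. For each clause, add a row $f=(\xi_1,\xi_2,\xi_3,0)$. Prescribe $\langle f,o\rangle=-1$, and $\langle f,d_l\rangle=1$ for the column $d_l$ of the clause's $l$-th variable. These equations are solvable exactly when one of the three variables is true and the other two are false. Satisfiable instances thus have $\mathrm{OPT}=0$.

**Robustness.** Consider the constant-size submatrix for one clause and its variables. We claim that if a matrix of rank at most 4 has cost below an absolute constant $c_0$ on it, then the signs of its three entries $y_1$ satisfy the clause.

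Suppose not, and take counterexamples with cost tending to zero. Their top-left blocks $B$ tend to the identity, and the entry at row $u$ and column $v$ is $u^TB^{-1}v$. Pass to a subsequence along which each vector either converges, or diverges with a limiting direction. If one vector of a prescribed pair diverges, its limiting direction is orthogonal to the limit, or limiting direction, of the other.

Suppose $x$ diverges, so that $a$ has direction $\pm e_1$. This has three successive consequences:

- The first coordinate of $c$ tends to 1, so $c$ must diverge, with direction $\pm e_2$.
- Then $g$ must diverge, with direction $\pm e_4$.
- Then $d_1$ must diverge, with direction $\pm e_1$.

The last direction is not orthogonal to that of $a$, a contradiction. So $x$ converges.

The second coordinate of $a$ now prevents $z$ from diverging. In turn, the fourth coordinate of $c$ prevents $w$ from diverging, and the $l$-th coordinate of $g$ prevents $y_l$ from diverging. The limits satisfy the exact equations, so $y_1=y_2=y_3=\pm1$ in the limit.

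If $f$ diverged, its direction would have fourth coordinate zero and be orthogonal to a vector $\pm e_l+e_4$ for each $l=1,2,3$. This is impossible. So $f$ converges and the limiting signs satisfy the clause, which proves the claim.

Applying the claim to every clause shows that $\mathrm{OPT}<c_0$ implies satisfiability. ∎

## Appendix E. Proof of Theorem 10

**A coarse fit.** We adapt the sample-and-halve method of Chierichetti et al. (2017). Let $\mathcal J$ be the set of columns not yet fitted. One round proceeds as follows.

1. Draw $s=20k$ columns of $\mathcal J$ uniformly with replacement. Their missing entries lie in at most $st$ row classes.
2. The observed part of each such class is a rectangle. Fit each by an approximate rank-$k$ SVD. The rectangles are disjoint, so the total cost is at most $2\,\mathrm{OPT}$.
3. On the other rows, the drawn columns are complete. Regress the observed entries of each column of $\mathcal J$ on them.
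4. Keep the fits of the $\lceil|\mathcal J|/2\rceil$ columns with the smallest regression residuals, and remove those columns from $\mathcal J$.

To bound the residuals, fix a feasible $X^\circ$ and let $e_j$ be column $j$ of $W\circ(A-X^\circ)$. Let $j_1,\dots,j_s$ be the drawn columns, and draw one more, $j_0$.

Among these $s+1$ columns of $X^\circ$, the expected leverage of column $j_0$ is at most $k/(s+1)$ by exchangeability. With probability at least $0.9$ it is at most $1/2$. In that case, column $j_0$ of $X^\circ$ is a combination of the other $s$ with a coefficient vector of norm at most one. The squared regression residual of column $j_0$ of $A$ is then at most $2\sum_{l=0}^s\|e_{j_l}\|^2$.

By Markov's inequality, this quantity is at most $20(s+1)\operatorname{cost}(X^\circ)/|\mathcal J|$ with probability at least $0.9$. So the expected fraction of columns whose squared residual exceeds that bound is at most $0.2$. With probability at least $0.6$, the retained squared residuals therefore sum to at most $20(s+1)\operatorname{cost}(X^\circ)$. Letting $\operatorname{cost}(X^\circ)$ decrease to OPT gives the same statement for OPT.

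Repeat each of the $O(\log n)$ rounds $O(\log n)$ times and keep the best trial. The resulting matrix $Y$ has rank $O(k^2t\log n)$. With probability at least $2/3$, its cost is $O(k\log n)\,\mathrm{OPT}$.

**The correction.** We apply the zero-filled SVD of Musco et al. (2021) to $R=W\circ(A-Y)$. Let $\rho'=k+\operatorname{rank}Y$. For any feasible $X^\circ$, apply Theorem 3 to $D=X^\circ-Y$. By (3), the matrix $W_H\circ D$ has rank at most $q'=\rho'(h(\rho',\beta)+1)$. Moreover,

$$
\|R-W_H\circ D\|^2\le\operatorname{cost}(X^\circ)+2\beta\big(\operatorname{cost}(X^\circ)+\operatorname{cost}(Y)\big).
$$

Choose $\beta=\varepsilon/(Ck\log(2n))$ with $C$ a large constant. The best rank-$q'$ approximation of $R$ then has squared error at most $(1+\varepsilon/3)\mathrm{OPT}$.

Compute a rank-$q'$ matrix $Z$ whose squared error is within a factor $1+\varepsilon/3$ of the best, and return $Y+Z$. Then

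$$
\operatorname{cost}(Y+Z)\le\|R-Z\|^2\le(1+\varepsilon)\mathrm{OPT}.
$$

Since $\Gamma$ is $t$-degenerate, (2) gives the stated rank. ∎
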